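# One Inequality Is Enough: A Short Proof of Linear Convergence for Budget-Constrained LLM Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

RACER (Zhang et al., 2026) learns when to call a reasoning judge by solving a regularized saddle-point problem. Its main theorem states that the routing policy converges linearly in KL divergence. The published proof derives a softmax formula for the policy, differentiates the dual function twice, invokes a convergence theorem for gradient descent, and returns to the policy through a Bregman expansion. We replace these steps by one quadratic inequality between two best responses. The sign of the quadratic shows that the dual update is a contraction, and its maximum bounds the KL divergence. The argument works on any convex policy class and also gives existence and uniqueness of the saddle point. It recovers the published rate with an optimal constant, smaller by a factor $4K$, where $K\ge1$ bounds the density ratio. This constant also settles an off-by-one discrepancy between the published statement and its proof.

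## 1. Introduction

A large language model (LLM) used as a judge can be more accurate when it reasons before answering, but reasoning consumes many more tokens. Zhang et al. (2026) propose Robust Adaptive Cost-Efficient Routing (RACER), which chooses between the two modes under a budget. It alternates an entropy-regularized policy update with an update of the budget multiplier. Their main result, Theorem 4.2, bounds the KL divergence from the $t$-th policy to the optimal policy by

$$
B_t:=\frac{M^2K^2}{2\beta^2}\left(\frac{M^2K^2}{M^2K^2+2\beta^2}\right)^{2t}(\lambda_0-\lambda^*)^2. \tag{1}
$$

Here $M$ bounds the cost, $K$ bounds a density ratio, $\beta$ is the regularization weight, and $\lambda_0,\lambda^*$ are the initial and optimal multipliers.

The hypotheses involve only convexity and boundedness, while the proof depends on explicit formulas for the policy and the dual function. We therefore ask:

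> *Does the bound follow directly from the optimality of each policy update?*

We show that it does. Our **contributions** are the following.

- We prove one inequality between two best responses (Lemma 4.1), from which the contraction of the multiplier and the KL bound follow in a line each.
- We deduce existence and uniqueness of the saddle point (Theorem 4.2) and the bound (1) (Theorem 4.3), with the original step size and on any convex policy class. No result of Zhang et al. is used.
- We show that our constant is optimal, and determine exactly when (1) holds under each of the two ways in which Zhang et al. number the policies (Proposition 4.4).

The ingredients are the Pythagorean inequality for entropy, Pinsker's inequality, and the device of adding two optimality conditions. All three are classical. They are credited in Section 5, and both inequalities are proved in the appendix.

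## 2. Does the Proof Need the Dual Function?

The only earlier proof of the theorem that we know is in Appendices A.2 and A.3 of Zhang et al. (2026). Like related analyses of constrained Markov decision processes, it first shows that the dual function is smooth and then applies gradient-descent theory. The table lists its stages and what takes their place here.

| Task | Zhang et al. (2026) | This paper |
|---|---|---|
| Describe the policy update | Softmax formula and partition function | Compare the maximizer with a mixture |
| Control its response to the multiplier | Two derivatives of the dual function, softmax Jacobian, variance bound | Pinsker's inequality on two points |
| Contract the multiplier | Convergence theorem for smooth, strongly convex functions | Sign of a quadratic |
| Bound the KL divergence | Exponential family, Bregman divergence, Taylor expansion | Maximum of the same quadratic |
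| Obtain the saddle point | Slater's condition, a multiplier bound, Sion's theorem, strict concavity | Fixed point of the same contraction |

Avoiding the softmax formula also matters for generality. That formula gives the maximizer over *all* policies, which need not belong to a given convex class, such as one that caps the probability of reasoning. The mixture comparison needs only convexity.

## 3. The RACER Iteration

### 3.1. Notation

An input $z\in\mathcal Z$ has a label $l\in\{0,1\}$, and the pair has distribution $\rho$. A policy $\pi(\cdot\mid z)$ is a distribution on the actions $a\in\{0,1\}$, measurable in $z$. Policies that agree $\rho$-almost everywhere are identified, and $\Pi$ is a nonempty class of policies. Action $a$ earns a reward $r(z,a,l)\in\{0,1\}$ and has a token cost $c(z,a)\ge0$.

The reweighted distributions $\underline\rho$ and $\overline\rho$ have densities with respect to $\rho$. They are held fixed, as in the analysis of Zhang et al.; Appendix A.5 lets them depend on the policy. Define

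$$
R(\pi)=\mathbb E_{\underline\rho}\sum_a\pi(a\mid z)\,r(z,a,l),\qquad
G(\pi)=\mathbb E_{\overline\rho}\sum_a\pi(a\mid z)\,c(z,a),
$$

$$
\mathcal H(\pi)=-\mathbb E_\rho\sum_a\pi(a\mid z)\log\pi(a\mid z),\qquad
\mathrm{KL}(\pi\Vert\sigma)=\mathbb E_\rho\sum_a\pi(a\mid z)\log\frac{\pi(a\mid z)}{\sigma(a\mid z)}.
$$

Logarithms are natural, terms with $\pi(a\mid z)=0$ vanish, and $[x]_+=\max(x,0)$.

### 3.2. The Primal–Dual Updates

For a budget $C$ and a weight $\beta>0$, put

$$
F_\lambda(\pi)=R(\pi)-\lambda G(\pi)+\beta\mathcal H(\pi),\qquad
\mathcal L_\beta(\pi,\lambda)=F_\lambda(\pi)+\lambda C+\frac\beta2\lambda^2 .
$$

A *best response* to $\lambda\ge0$ is a maximizer of $F_\lambda$ over $\Pi$. The definition of RACER presupposes that best responses exist, and so do we. This is automatic when $\Pi$ is closed and convex (Appendix A.5).

From any $\pi_0\in\Pi$ and $\lambda_0\ge0$, the iteration is

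$$
\pi_{t+1}=\arg\max_{\pi\in\Pi}F_{\lambda_t}(\pi),\qquad
\lambda_{t+1}=\bigl[\lambda_t+\eta\,\bigl(G(\pi_{t+1})-C-\beta\lambda_t\bigr)\bigr]_+ . \tag{2}
$$

The step size $\eta$ and two further constants are

$$
\eta=\frac{2\beta}{M^2K^2+2\beta^2},\qquad
q=1-\eta\beta=\frac{M^2K^2}{M^2K^2+2\beta^2},\qquad
\kappa=\frac{M^2K}{2\beta},
$$

with $M$ and $K$ as in the assumptions below. The Lagrangian, updates and step size are those specified in Appendices A.2 and A.3 of Zhang et al. (2026).

## 4. Theoretical Results

We state the comparison inequality first, and then its consequences for uniqueness and convergence. The proofs are in Appendix A. The three assumptions of Zhang et al. are in force throughout.

**Assumption 1 (Convexity).** The class $\Pi$ is convex.

**Assumption 2 (Bounded cost).** For some $M>0$, every cost satisfies $c(z,a)\le M$.

**Assumption 3 (Bounded density ratio).** For some $K$, we have $d\overline\rho/d\rho\le K$.

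The density ratio has mean one, so $K\ge1$. Hence

$$
\eta\kappa=q/K\le q<1. \tag{3}
$$

### 4.1. Comparison of Two Best Responses

**Lemma 4.1 (Comparison Inequality).** *Let $\pi$ and $\sigma$ be best responses to $\lambda$ and $\mu$, respectively. Put $e=\lambda-\mu$ and $\Delta=G(\sigma)-G(\pi)$. Then*

$$
0\le\beta\,\mathrm{KL}(\pi\Vert\sigma)\le\Delta\Bigl(e-\frac{\Delta}{\kappa}\Bigr). \tag{4}
$$

The right side is a concave quadratic in $\Delta$. It is nonnegative only between its roots $0$ and $\kappa e$, and it never exceeds $\kappa e^2/4$. These two facts give the next two theorems.

### 4.2. Uniqueness of the Optimal Policy

**Theorem 4.2 (Unique Saddle Point).** *Exactly one pair $(\pi^*,\lambda^*)\in\Pi\times[0,\infty)$ satisfies*

$$
\mathcal L_\beta(\pi,\lambda^*)\le\mathcal L_\beta(\pi^*,\lambda^*)\le\mathcal L_\beta(\pi^*,\lambda)
\qquad\text{for all }\pi\in\Pi,\ \lambda\ge0 .
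$$

In particular, $\pi^*$ solves the max–min problem for $\mathcal L_\beta$ and $\lambda^*$ solves the min–max problem. They are therefore the optimal policy and multiplier of Zhang et al.

### 4.3. Convergence of the Policy

**Theorem 4.3 (Linear Convergence).** *For every $t\ge0$, the iterates (2) satisfy $|\lambda_t-\lambda^*|\le q^t|\lambda_0-\lambda^*|$ and*

$$
\mathrm{KL}(\pi_{t+1}\Vert\pi^*)\le\frac{M^2K}{8\beta^2}\,q^{2t}(\lambda_0-\lambda^*)^2=\frac{B_t}{4K}. \tag{5}
$$

*Consequently:*

*(i) For all parameters and all $t\ge0$, the best response $\pi$ to $\lambda_t$ satisfies $\mathrm{KL}(\pi\Vert\pi^*)\le B_t$.*

*(ii) If $4Kq^2\ge1$, then $\mathrm{KL}(\pi_t\Vert\pi^*)\le B_t$ for all $t\ge1$.*

There are two conclusions because Zhang et al. number the policies in two ways. In Step 3 of their proof, $\pi_t$ is the best response to $\lambda_t$. With that numbering, their theorem is exactly (i).

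Their update rule instead calls this policy $\pi_{t+1}$, as in (2). With that numbering, their inequality is the one in (ii). The condition $4Kq^2\ge1$ holds whenever $\beta\le MK/\sqrt2$, and their experiments have $M\ge1$ and $\beta\le0.05$. The next result shows that (ii) covers every case in which this second reading is true in general.

**Proposition 4.4 (Sharpness).** *For any $M,\beta>0$ and $K\ge1$, there is an instance satisfying Assumptions 1–3 in which $\lambda^*=0$ and*

$$
\mathrm{KL}(\pi_1\Vert\pi^*)=(1+o(1))\,\frac{M^2K}{8\beta^2}\,\lambda_0^2\qquad\text{as }\lambda_0\downarrow0 .
$$

*Thus the constant in (5) is optimal. In (ii), neither the condition $4Kq^2\ge1$ nor the restriction $t\ge1$ can be relaxed.*

## 5. Related Work

**Regularized constrained policy optimization.** The routing problem, the algorithm and the bound (1) are due to Zhang et al. (2026). Entropy regularization with a quadratic penalty on the multiplier appears earlier in Li et al. (2021) and Ding et al. (2023). Li et al. (2021), Ying et al. (2022) and Lu et al. (2026) prove smoothness of entropy-regularized dual functions and then analyze gradient methods on them. These three papers treat Markov dynamics and inexact policy updates, which we do not. Yu et al. (2026) use Pinsker's inequality in a contraction argument for a different multiplier update in safe reinforcement learning.

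**Uzawa's method.** Iteration (2) is Uzawa's method (Arrow et al., 1958) with a regularized multiplier, a setting studied by Koshal et al. (2011). Adding the optimality conditions of two best responses is the standard step in its analysis (Ciarlet, 1989, Chapter 9). The same step underlies Theorem 1 of Nesterov (2005). The fact that $\Delta$ lies between $0$ and $\kappa e$ is the scalar form of the resulting cocoercivity. Those arguments bound the distance between best responses in a norm, which does not by itself bound KL divergence. We convert only one of the two KL terms into a square and keep the other, so that one inequality controls both the multiplier and the policy.

**Information inequalities.** Step 1 of the proof of Lemma 4.1 is a version of the Pythagorean inequality of Csiszár (1975), known in optimization as the three-point inequality. Its derivation from the entropy of a mixture follows Topsøe (1979). Step 2 uses Pinsker's inequality with its usual calculus proof.

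## 6. Conclusion and Limitation

Linear convergence of RACER follows from one comparison between best responses. The same comparison yields the saddle point and the optimal constant, on any convex policy class.

Like the original theorem, our result concerns exact updates and the saddle point of the regularized problem. It does not cover minibatch reweighting or nonconvex neural parametrizations. Proposition 4.4 concerns the constant in (5), and we do not claim that the rate $q$ is optimal.

## Appendix A. Theoretical Analysis

Sections A.1–A.3 contain the whole proof of the main theorem. Section A.4 proves sharpness, and Section A.5 comments on the setting.

### A.1. Proof of the Comparison Inequality (Lemma 4.1)

**Step 1: optimality.** For $0<s<1$, the mixture $m=(1-s)\pi+s\sigma$ lies in $\Pi$. Expanding the definitions gives

$$
\mathcal H(m)=(1-s)\bigl[\mathcal H(\pi)+\mathrm{KL}(\pi\Vert m)\bigr]+s\bigl[\mathcal H(\sigma)+\mathrm{KL}(\sigma\Vert m)\bigr].
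$$

Since $\pi$ maximizes $F_\lambda$, the function $R-\lambda G$ is affine, and $\mathrm{KL}(\pi\Vert m)\ge0$,

$$
F_\lambda(\pi)\ge F_\lambda(m)\ge(1-s)F_\lambda(\pi)+sF_\lambda(\sigma)+s\beta\,\mathrm{KL}(\sigma\Vert m).
$$

Thus $F_\lambda(\pi)-F_\lambda(\sigma)\ge\beta\,\mathrm{KL}(\sigma\Vert m)$. Let $s\downarrow0$. The divergence at each $z$ is nonnegative, so Fatou's lemma gives

$$
F_\lambda(\pi)-F_\lambda(\sigma)\ge\beta\,\mathrm{KL}(\sigma\Vert\pi).
$$

By symmetry, $F_\mu(\sigma)-F_\mu(\pi)\ge\beta\,\mathrm{KL}(\pi\Vert\sigma)$. Adding the two inequalities and using $F_\lambda-F_\mu=-eG$, we get

$$
\beta\,\mathrm{KL}(\pi\Vert\sigma)+\beta\,\mathrm{KL}(\sigma\Vert\pi)\le e\Delta. \tag{A.1}
$$

**Step 2: the cost difference.** For $x,y\in[0,1]$, the bound $u(1-u)\le\frac14$ gives Pinsker's inequality,

$$
x\log\frac xy+(1-x)\log\frac{1-x}{1-y}=\int_x^y\frac{u-x}{u(1-u)}\,du\ge2(x-y)^2,
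$$

where the value $+\infty$ is allowed. Put $v(z)=\sigma(1\mid z)-\pi(1\mid z)$. Then $\Delta=\mathbb E_{\overline\rho}\bigl[(c(z,1)-c(z,0))\,v(z)\bigr]$ and $|c(z,1)-c(z,0)|\le M$. By Cauchy–Schwarz, Assumption 3 and Pinsker's inequality, in that order,

$$
\Delta^2\le M^2\,\mathbb E_{\overline\rho}[v^2]\le M^2K\,\mathbb E_\rho[v^2]\le\frac{M^2K}{2}\,\mathrm{KL}(\sigma\Vert\pi)=\kappa\beta\,\mathrm{KL}(\sigma\Vert\pi). \tag{A.2}
$$

Substituting (A.2) into (A.1) gives (4). ∎

### A.2. Existence and Uniqueness of the Saddle Point (Theorem 4.2)

Taking $e=0$ in (4) shows that each $\lambda\ge0$ has only one best response, which we denote by $\pi^\lambda$. The multiplier update in (2) is then $\lambda_{t+1}=T(\lambda_t)$, where

$$
T(\lambda)=\bigl[q\lambda+\eta\,(G(\pi^\lambda)-C)\bigr]_+ .
$$

Apply (4) to $\pi^\lambda$ and $\pi^\mu$. Its right side is nonnegative, so $\Delta$ lies between $0$ and $\kappa e$. By (3), $\eta\Delta$ lies between $0$ and $qe$. Since $[\,\cdot\,]_+$ is 1-Lipschitz,

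$$
|T(\lambda)-T(\mu)|\le|qe-\eta\Delta|\le q\,|\lambda-\mu|. \tag{A.3}
$$

So $T$ is a contraction of $[0,\infty)$ and has exactly one fixed point $\lambda^*$.

A pair $(\pi,\lambda)$ is a saddle point exactly when $\pi=\pi^\lambda$ and $\lambda$ minimizes the convex quadratic $\mathcal L_\beta(\pi,\cdot)$ on $[0,\infty)$. The second condition says that the slope $g=C+\beta\lambda-G(\pi)$ is nonnegative, and is zero if $\lambda>0$. This is equivalent to $\lambda=[\lambda-\eta g]_+$, that is, to $\lambda=T(\lambda)$. Hence the unique saddle point is $(\pi^*,\lambda^*)$ with $\pi^*=\pi^{\lambda^*}$. ∎

### A.3. Proof of Linear Convergence (Theorem 4.3)

Iterating (A.3) gives $|\lambda_t-\lambda^*|\le q^t|\lambda_0-\lambda^*|$. Apply (4) to $\pi_{t+1}$ and $\pi^*$, the best responses to $\lambda_t$ and $\lambda^*$. Its right side is at most $\kappa e^2/4$, so

$$
\mathrm{KL}(\pi_{t+1}\Vert\pi^*)\le\frac{\kappa}{4\beta}(\lambda_t-\lambda^*)^2\le\frac{M^2K}{8\beta^2}\,q^{2t}(\lambda_0-\lambda^*)^2 .
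$$

This is (5). Part (i) follows from $K\ge1$. Part (ii) follows from (5) at $t-1$, because $B_{t-1}=B_t/q^2$. ∎

### A.4. Proof of Sharpness (Proposition 4.4)

Take two inputs with a fixed label, and let $\rho(z_1)=1/K$ and $\rho(z_2)=1-1/K$. Let $\underline\rho=\rho$, and let $\overline\rho$ be the point mass at $z_1$. Set $r\equiv1$, $c(z_1,1)=M$, all other costs zero, and $C\ge M$. Let $\Pi$ contain all policies. Assumptions 1–3 hold.

The best response to $0$ is the uniform policy, whose cost is $M/2\le C$. Hence $T(0)=0$, so $\lambda^*=0$ and $\pi^*$ is uniform.

The policy $\pi_1$ is uniform at $z_2$. At $z_1$, the probability $p=\pi_1(1\mid z_1)$ maximizes $-\lambda_0Mp+(\beta/K)h(p)$, where $h$ is the binary entropy. With $x=MK\lambda_0/\beta$, this gives $p=1/(1+\exp x)=\frac12-\frac x4+O(x^3)$. Therefore, as $\lambda_0\downarrow0$,

$$
\mathrm{KL}(\pi_1\Vert\pi^*)=\frac{\log2-h(p)}{K}\sim\frac{2(p-\frac12)^2}{K}\sim\frac{M^2K}{8\beta^2}\,\lambda_0^2 .
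$$

It follows that $\mathrm{KL}(\pi_1\Vert\pi^*)/B_1\to1/(4Kq^2)$. If $4Kq^2<1$, the inequality in (ii) thus fails at $t=1$ for small $\lambda_0>0$. Finally, taking $\lambda_0=0$ and $\pi_0\ne\pi^*$ gives $\mathrm{KL}(\pi_0\Vert\pi^*)>0=B_0$, so $t=0$ must be excluded from (ii). ∎

### A.5. Remarks on the Setting

**Existence of best responses.** Identify $\pi$ with $\pi(1\mid\cdot)\in L^2(\rho)$. If $\Pi$ is closed and convex, it is weakly compact, since it is bounded. The function $F_\lambda$ is concave, and it is norm-continuous by dominated convergence along almost everywhere convergent subsequences. It is therefore weakly upper semicontinuous and attains its maximum on $\Pi$.

**Signed costs.** Token costs are nonnegative, but Theorems 4.2 and 4.3(i) need only $|c|\le M$. In that case (A.2) holds with $4\kappa$ in place of $\kappa$, for either order of the divergence. Applying it to both terms of (A.1) puts $\Delta$ between $0$ and $2\kappa e$, which still gives (A.3). Applying it to one term gives (5) with $B_t/K$ in place of $B_t/(4K)$.

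**Policy-dependent worst cases.** Suppose $R(\pi)$ is the minimum expected reward and $G(\pi)$ the maximum expected cost over a KL ball around $\rho$. Assume that best responses exist, and that every policy has a cost-maximizing distribution with density ratio at most $K$. Then $R-\lambda G$ is concave for $\lambda\ge0$, which suffices for Step 1. In Step 2, take $\overline\rho$ to be such a distribution for whichever of $\pi,\sigma$ has the larger value of $G$. Then $|\Delta|\le M\,\mathbb E_{\overline\rho}|v|$, and (A.2) follows. Lemma 4.1 and Theorems 4.2 and 4.3 therefore hold unchanged for exact updates on this objective.
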